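# A Direct Convergence Proof for the Steepest-Descent Ishikawa Method in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buong, Anh and Binh proved that the steepest-descent Ishikawa method converges strongly to the solution of a variational inequality over the nonempty fixed point set of a nonexpansive mapping. Their space is either uniformly smooth, or reflexive and strictly convex with a uniformly Gâteaux differentiable norm. We give a short, self-contained proof under the same assumptions on the space, the mappings and the parameters. The limit is found by minimizing a weighted average of squared distances to the iterates. No implicit path, Banach limit or sunny retraction is needed, and solvability of the inequality comes out of the proof. The argument also covers infinite families, provided the auxiliary mappings are nonexpansive and fix the common fixed points.

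*2020 Mathematics Subject Classification.* 47H09, 47J20, 47J25.

*Keywords.* Nonexpansive mapping; variational inequality; asymptotic center.

## 1. Introduction and preliminaries

Throughout, $E\neq\{0\}$ is a real Banach space, $\langle x,x^*\rangle$ is the value of $x^*\in E^*$ at $x\in E$, and $I$ is the identity. We assume that

**(E)** $E$ is uniformly smooth, or it is reflexive and strictly convex and its norm is uniformly Gâteaux differentiable.

For each $x\in E$ there is then exactly one $j(x)\in E^*$ with $\langle x,j(x)\rangle=\|x\|^2=\|j(x)\|^2$. Let $T:E\to E$ be nonexpansive, that is, $\|Tx-Ty\|\le\|x-y\|$, and let $C=\mathrm{Fix}(T)$ be its set of fixed points. Let $F:E\to E$ be $\eta$-strongly accretive and $\gamma$-strictly pseudocontractive, where $\eta,\gamma>0$. This means that, for all $x,y\in E$,

$$\eta\|x-y\|^2\le\langle Fx-Fy,j(x-y)\rangle\le\|x-y\|^2-\gamma\|(I-F)x-(I-F)y\|^2. \tag{1}$$

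The problem is to find

$$p_*\in C:\qquad\langle Fp_*,j(p_*-q)\rangle\le0\quad\forall q\in C. \tag{2}$$

Two classical schemes for approximating a point of $C$ are that of Ishikawa [11],

$$x^{k+1}=T^kx^k,\qquad T^k=(1-\beta_k)I+\beta_kT\big((1-\alpha_k)I+\alpha_kT\big), \tag{3}$$

where the superscript on $T^k$ is an index, and that of Halpern [10],

$$x^{k+1}=t_ku+(1-t_k)Tx^k.$$

Reich [17] showed, in uniformly smooth spaces, that the implicit path $z_t=tu+(1-t)Tz_t$ converges strongly as $t\to0$ when $C\ne\emptyset$. Takahashi and Ueda [22] treated the other case of (E). Shioji and Takahashi [19] deduced convergence of Halpern's scheme from that of the path. Chidume and Chidume [7] and Suzuki [21] followed this route with an average of $I$ and $T$ in place of $T$, and needed only condition (t) below on $t_k$. The path is also the basis of later treatments such as [1].

For (2) in Hilbert spaces, Yamada [24] alternated $T$ with a steepest-descent step. Building on [5], Buong, Anh and Binh [3] studied the method

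$$x^1\in E,\qquad x^{k+1}=(I-t_kF)T^kx^k,\quad k\ge1, \tag{4}$$

under the conditions

**(t)** $t_k\in(0,1)$, $t_k\to0$ and $\sum_kt_k=\infty$;

**(β)** $\beta_k\in[a,b]\subset(0,1)$;

**(α)** $\alpha_k\in[0,\bar a]\subset[0,1)$ and $\alpha_k\to0$.

Their main result, [3, Theorem 2.1], says that $x^k\to p_*$ if $C\neq\emptyset$ and $\eta+\gamma>1$. Their proof imports two substantial results. Suzuki's lemma [20] leads to $x^k-Tx^k\to0$. A lemma from [4], [5] then supplies the solution $p_*$ together with the estimate

$$\limsup_{k\to\infty}\,\langle Fp_*,j(p_*-x^k)\rangle\le0. \tag{5}$$

The standard proof of such an estimate constructs an implicit path, proves that it converges, and compares it with $\{x^k\}$ through a double limit.

In this paper we prove the same theorem without the path and without (5). We average the functions $\|x^k-\cdot\|^2$ with weights dictated by the step sizes, and choose a fixed point $p$ that minimizes the upper limit of the averages. Comparing $p$ with a nearby point in the direction $-Fp$ then shows that the whole sequence tends to $p$.

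Seeking a fixed point among the minimizers of an asymptotic distance is an old idea. It goes back to Edelstein [8] and is applied to the implicit path in [17], [22] and, with upper limits, by Morales [15]; see the account in [14]. Our argument is closest to that of Morales. We also recall Banach limits being used in this way on explicit iterates, for instance in [18]. What we add is the choice of weights in (13) and the cancellation in (16) that it produces, which we have not seen elsewhere.

We now collect the preliminaries. Only textbook facts are taken without proof: Zorn's lemma, the Hahn–Banach theorem, reflexivity of uniformly smooth spaces, weak compactness in reflexive spaces, weak lower semicontinuity of continuous convex functions, and the formula $2j(x)$ for the derivative of $\|\cdot\|^2$.

The norm is uniformly Gâteaux differentiable if, for each $h$, the quotient $(\|x+sh\|-\|x\|)/s$ converges as $s\to0$ uniformly over $\|x\|=1$. The space is uniformly smooth if the convergence is also uniform over $\|h\|=1$. Under (E), for each $h$,

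$$0\le\|x+sh\|^2-\|x\|^2-2s\langle h,j(x)\rangle=o(s)\qquad(s\downarrow0) \tag{6}$$

uniformly for bounded $x$. If $E$ is uniformly smooth, this is also uniform for bounded $h$. The lower bound holds for all $s$ by convexity. For $\|x\|\ge\delta>0$, the $o(s)$ estimate is the definition, after scaling and squaring. For $\|x\|<\delta$, the middle expression is at most $4\delta s\|h\|+s^2\|h\|^2$, and $\delta$ is arbitrary. By (6), the function $x\mapsto\langle h,j(x)\rangle$ is a locally uniform limit of continuous functions, so it is continuous.

The next three lemmas are known, and we prove them in full. The first is a form of the recursion in [23].

**Lemma 1.1.** *Let $\lambda_k\in(0,1)$ and $\sum_k\lambda_k=\infty$. If real sequences satisfy $u_{k+1}\le(1-\lambda_k)u_k+\lambda_kc_k$, then $\limsup_ku_k\le\limsup_kc_k$.*

*Proof.* If $c>\limsup_kc_k$, then $(u_{k+1}-c)^+\le(1-\lambda_k)(u_k-c)^+$ for all large $k$. Since $\prod_{k\ge n}(1-\lambda_k)=0$ for every $n$, we get $(u_k-c)^+\to0$. □

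The second is Ishikawa's theorem [12] with vanishing errors, and it also follows from [20]. As in the classical proofs (see [9]), a bound is propagated backwards along the sequence. A norming functional keeps the induction short.

**Lemma 1.2.** *Let $T:E\to E$ be nonexpansive and let (β) hold. If $\{x^k\}$ is bounded and $x^{k+1}-x^k-\beta_k(Tx^k-x^k)\to0$, then $Tx^k-x^k\to0$.*

*Proof.* Put $r^k=Tx^k-x^k$ and $\rho=\limsup_k\|r^k\|<\infty$. Since $x^{k+1}-x^k=\beta_kr^k+o(1)$,

$$\|r^{k+1}-(1-\beta_k)r^k\|=\|Tx^{k+1}-Tx^k\|+o(1)\le\beta_k\rho+o(1). \tag{7}$$

Choose $g_n\in E^*$ with $\|g_n\|=1$ and $\langle r^n,g_n\rangle=\|r^n\|$. Let $n\to\infty$ along a subsequence on which $\|r^n\|\to\rho$.

We claim that $\langle r^{n-i},g_n\rangle\to\rho$ for every fixed $i\ge0$. This is clear for $i=0$. If it holds for $i$, then (7) with $k=n-i-1$ gives

$$(1-\beta_k)\langle r^k,g_n\rangle\ge(1-\beta_k)\rho-o(1).$$

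As $1-\beta_k\ge1-b>0$ and $\langle r^k,g_n\rangle\le\rho+o(1)$, it holds for $i+1$.

Consequently, for every fixed $m$,

$$2\sup_k\|x^k\|\ge\langle x^n-x^{n-m},g_n\rangle=\sum_{i=1}^m\beta_{n-i}\langle r^{n-i},g_n\rangle+o(1)\ge ma\rho-o(1).$$

Since $m$ is arbitrary, $\rho=0$. □

The uniformly smooth case of the third lemma is due to Baillon [2]. The proof uses Kirk's minimal invariant sets [13], an observation of Goebel and Karlovitz on asymptotic distances in such sets, and a version of the usual passage from smoothness to normal structure (see [9]).

**Lemma 1.3.** *Let (E) hold and let $T:E\to E$ be nonexpansive with $\mathrm{Fix}(T)\neq\emptyset$. Then every nonempty bounded closed convex set $K$ with $T(K)\subset K$ contains a fixed point of $T$.*

*Proof.* By weak compactness and Zorn's lemma, we may suppose that $K$ is minimal among such sets. It suffices to show that $K$ is a single point. Every continuous convex function $\psi$ on $K$ with $\psi\circ T\le\psi$ is constant, because each of its nonempty sublevel sets equals $K$ by minimality.

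If $E$ is strictly convex, take $\psi=\|\cdot-q\|$ with $q\in\mathrm{Fix}(T)$. Then $K$ is a convex subset of a sphere, and hence a point.

Let $E$ be uniformly smooth. Apply Lemma 1.2 to an orbit of $(I+T)/2$ in $K$ and pass to a subsequence. This gives $z^n\in K$ with $z^n-Tz^n\to0$ and $z^n\rightharpoonup z\in K$. The function $\psi(w)=\limsup_n\|z^n-w\|$ satisfies $\psi\circ T\le\psi$, so it has a constant value $r$ on $K$.

For $s\in(0,1)$, put $w^n=((1-s)z^n+2sz)/(1+s)\in K$. With $x=z^n-z^m$ and $h=z^n+z^m-2z$, we have

$$x+sh=(1+s)(z^n-w^m),\qquad x-sh=(1+s)(w^n-z^m).$$

Adding (6) for $h$ and $-h$ gives, uniformly in $n$ and $m$,

$$(1+s)^2\big(\|z^n-w^m\|^2+\|w^n-z^m\|^2\big)\le2\|z^n-z^m\|^2+o(s). \tag{8}$$

Since $w^n\rightharpoonup z$, we have $\liminf_n\|w^n-z^m\|\ge\|z-z^m\|$. Taking upper limits in (8), first in $n$ and then in $m$, yields $2(1+s)^2r^2\le2r^2+o(s)$. Thus $r=0$, and every point of $K$ is the limit of $\{z^n\}$. □

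Section 2 proves the convergence theorems. Section 3 gives an example on the hypotheses for infinite families.

## 2. Main results

We begin with a single mapping. The following statement is [3, Theorem 2.1].

**Theorem 2.1.** *Let (E) hold, let $T:E\to E$ be nonexpansive with $C=\mathrm{Fix}(T)\neq\emptyset$, and let $F$ satisfy (1) with $\eta+\gamma>1$. Assume (t), (β) and (α). Then (2) has a unique solution $p_*$, and every sequence defined by (4), with $T^k$ as in (3), converges strongly to $p_*$.*

*Proof.* We use only two properties of $T^k$:

$$\|T^kx-p\|\le\|x-p\|\qquad(x\in E,\ p\in C), \tag{9}$$

$$T^kx-x-\beta_k(Tx-x)\to0\quad\text{uniformly for bounded }x. \tag{10}$$

The first holds because $T^k$ is nonexpansive and fixes $p$. The expression in the second has norm at most $\alpha_k\|Tx-x\|$.

*Step 1. The sequence is bounded and $x^k-Tx^k\to0$.* By (1),

$$\gamma\|(I-F)x-(I-F)y\|^2\le(1-\eta)\|x-y\|^2.$$

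So $I-F$ has Lipschitz constant $1-\tau$, where $\tau=1-\sqrt{(1-\eta)/\gamma}\in(0,1]$. Put $\lambda_k=\tau t_k$. As in [6], the mapping $I-t_kF=(1-t_k)I+t_k(I-F)$ has Lipschitz constant $1-\lambda_k$. Apply it to $y^k=T^kx^k$ and to any $p\in C$, and use (9):

$$\|x^{k+1}-p+\lambda_kv\|\le(1-\lambda_k)\|x^k-p\|,\qquad\text{where }v=Fp/\tau. \tag{11}$$

By induction, $\|x^k-p\|\le\max\{\|x^1-p\|,\|v\|\}$. Hence $\{x^k\}$, $\{y^k\}$ and $\{Fy^k\}$ are bounded, and $x^{k+1}-y^k=-t_kFy^k\to0$. Now (10) and Lemma 1.2 give

$$x^k-Tx^k\to0. \tag{12}$$

*Step 2. Choice of the limit.* For $z\in E$, define

$$\varphi_1(z)=\|x^1-z\|^2,\qquad\varphi_{k+1}(z)=(1-\lambda_k)\varphi_k(z)+\lambda_k\|x^{k+1}-z\|^2, \tag{13}$$

and let $\varphi(z)=\limsup_k\varphi_k(z)$. Each $\varphi_k$ is a convex combination of the functions $\|x^i-\cdot\|^2$, and $\{x^i\}$ is bounded. Therefore $\varphi$ is nonnegative, convex and Lipschitz on bounded sets, and $\varphi(z)\to\infty$ as $\|z\|\to\infty$. By reflexivity, its minimizers form a nonempty bounded closed convex set $K$.

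By (12), $\|x^k-Tz\|\le\|x^k-z\|+o(1)$. Lemma 1.1, applied to $\varphi_k(Tz)-\varphi_k(z)$, gives $\varphi(Tz)\le\varphi(z)$. Thus $T(K)\subset K$, and Lemma 1.3 provides a point $p\in K\cap C$.

*Step 3. The sequence converges to $p$.* Write $d_k=\|x^k-p\|$, $v=Fp/\tau$ and

$$D_k=d_{k+1}^2+2\langle v,j(x^{k+1}-p)\rangle.$$

Pairing the vector in (11) with $2j(x^{k+1}-p)$ gives

$$2d_{k+1}^2+2\lambda_k\langle v,j(x^{k+1}-p)\rangle\le2(1-\lambda_k)d_kd_{k+1}\le(1-\lambda_k)(d_k^2+d_{k+1}^2),$$

and so

$$d_{k+1}^2-(1-\lambda_k)d_k^2\le-\lambda_kD_k. \tag{14}$$

Let $\varepsilon>0$. By (6), there is $s\in(0,1)$ such that the point $z=p-sv$ satisfies

$$\|x^{k+1}-z\|^2-(1-s)d_{k+1}^2\le sD_k+s\varepsilon\qquad\text{for all }k. \tag{15}$$

Multiply (14) by $s$ and (15) by $\lambda_k$, and add. The terms with $D_k$ cancel, and by (13) the result reads

$$u_{k+1}\le(1-\lambda_k)u_k+\lambda_ks\varepsilon,\qquad\text{where }u_k=sd_k^2+\varphi_k(z)-(1-s)\varphi_k(p). \tag{16}$$

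Lemma 1.1 gives $\limsup_ku_k\le s\varepsilon$. Hence

$$\limsup_{k\to\infty}\big(sd_k^2+\varphi_k(z)\big)\le(1-s)\varphi(p)+s\varepsilon. \tag{17}$$

The left side is at least $\varphi(z)\ge\varphi(p)$, so $\varphi(p)\le\varepsilon$. As $\varepsilon$ is arbitrary, $\varphi(p)=0$. Then (17) gives $\limsup_kd_k^2\le\varepsilon$ for every $\varepsilon>0$, that is, $x^k\to p$.

*Step 4. The point $p$ is the unique solution of (2).* Let $q\in C$. Since $y^k=x^{k+1}+t_kFy^k$, property (9) and the lower bound in (6) give

$$2t_k\langle Fy^k,j(x^{k+1}-q)\rangle\le\|x^k-q\|^2-\|x^{k+1}-q\|^2.$$

We have $x^{k+1}\to p$ and $Fy^k\to Fp$, so the pairing tends to $\langle Fp,j(p-q)\rangle$. The right side has bounded partial sums, while $\sum_kt_k=\infty$. This limit therefore cannot be positive, and $p$ solves (2).

If $q$ is also a solution, adding the two inequalities gives $\langle Fp-Fq,j(p-q)\rangle\le0$. By (1), $p=q$. □

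**Remarks**

1. With its imported results written out, the usual proof also needs Lemmas 1.1–1.3 or their counterparts. On top of them it needs the construction and convergence of the implicit path, the double limit leading to (5), and a final recursion for $\|x^k-p_*\|^2$. Steps 2–4 replace all of this with one convergence argument for one sequence. In addition, Lemma 1.2 applies directly to (4), so the auxiliary sequence of [3] and the estimates of its increments are not needed.

2. The proof needs only that $I-F$ is a contraction, since this also makes $F$ strongly accretive. The choice $F=(1-a')I$ with $a'\in(0,1)$ gives [3, Theorem 2.2], where $\mathrm{Fix}(T)\neq\emptyset$ is understood. The choice $Fx=x-u$ gives convergence of the Halpern–Ishikawa method $x^{k+1}=t_ku+(1-t_k)T^kx^k$.

3. Outside Lemma 1.3, the space need only be reflexive with a uniformly Gâteaux differentiable norm. The recent preprint [16] states that every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive space has a fixed point. Granting that result, strict convexity can be dropped from (E). We have not verified it, and our theorems do not depend on it.

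We turn to a family $\{T_i\}$ of nonexpansive mappings on $E$ with $C=\bigcap_i\mathrm{Fix}(T_i)\neq\emptyset$. Following [3], put

$$T^k=(1-\beta_k)I+\beta_kW^k\big((1-\alpha_k)I+\alpha_kW^k\big), \tag{18}$$

where the mappings $W^k:E\to E$ have these properties:

(i) $W^k$ converges pointwise to a mapping $W$ with $\mathrm{Fix}(W)=C$;

(ii) the convergence is uniform on bounded sets;

(iii) each $W^k$ is nonexpansive and fixes every point of $C$.

Property (iii) is not listed in [3], but the proof of Theorem 2.3 there uses it. It holds whenever $W^k$ is built from $I$ and the $T_i$ by compositions and convex combinations. Section 3 shows that it cannot be omitted.

**Theorem 2.2.** *Let $E$, $F$, $t_k$, $\beta_k$ and $\alpha_k$ satisfy the assumptions of Theorem 2.1. Let $C=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$ and let (i)–(iii) hold. Then every sequence defined by (4) and (18) converges strongly to the unique solution of (2).*

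*Proof.* The mapping $W$ is nonexpansive, as a pointwise limit of nonexpansive mappings, and (iii) gives (9). For $p\in C$,

$$\begin{aligned}\|T^kx-x-\beta_k(Wx-x)\|&\le\alpha_k\|W^kx-x\|+\|W^kx-Wx\|\\&\le2\alpha_k\|x-p\|+\|W^kx-Wx\|.\end{aligned}$$

By (α) and (ii), property (10) holds with $T=W$. The proof of Theorem 2.1 now applies unchanged. □

## 3. A numerical example

The iterates in this example can be computed exactly. Take $E=\mathbb R$, $T_i=I$ for all $i$, and $F=I$. Then (1) holds with $\eta=\gamma=2/3$, and we have $C=\mathbb R$ and $p_*=0$. For $c\in\mathbb R$, let

$$t_k=\frac1{k+1},\qquad\beta_k=\frac12,\qquad\alpha_k=0,\qquad W^kx=x+\frac{2c}{k+1}.$$

Properties (i) and (ii) hold with $W=I$. Method (4) with (18) becomes $(k+1)x^{k+1}=kx^k+ck/(k+1)$, so

$$x^k=c+\frac1k\Big(x^1-c\sum_{i=1}^k\frac1i\Big)\longrightarrow c.$$

The iterates therefore converge to $p_*$ exactly when $c=0$, which is exactly when (iii) holds.
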